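\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\1{{\bf 1}}
\def\cG{{\mathcal G}}
\def\cS{{\mathcal S}}
\def\cP{{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Partial $\ell_1$ optimization in random linear systems -- the value of a hint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Partial $\ell_1$ optimization receives some locations of the support of a $k$-sparse vector in $\R^n$, which we call hints, and leaves them unpenalized. Its known phase transitions and large deviations concern hints fixed in advance. We ask how many equations each hint saves on one and the same Gaussian system. We prove that the hints have individual values which add up, uniformly over all small sets of hints. The values of the correct hints are asymptotically independent $\mathcal N(\nu^2,4\nu^2)$ variables, where $\nu$ is the parameter of the $\ell_1$ phase transition. In particular, a correct hint can hurt. For $k$ proportional to $n$, the best $s=o(k)$ correct hints save $(2\nu+o(1))s\sqrt{2\log(k/s)}$ equations, and the worst ones cost just as many. For $k=o(n)$ growing like a power of $n$, harmful correct hints appear at $k\asymp n^{1/5}(\log n)^{1/10}$. We find the limit law of the largest damage at this threshold and its exact asymptotics above it. We also find the exponent of the probability that a fixed, possibly partly wrong, list of $o(n)$ hints hurts.

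\vspace*{0.2in}\noindent{\bf Index Terms: Partial $\ell_1$; side information; linear systems of equations; phase transitions; large deviations}.

\section{Introduction}\label{sec:intro}

Among the efficient methods for finding sparse solutions of under-determined linear systems, $\ell_1$ minimization is the best understood. Its success at linear sparsity was proved in \cite{CRT,Don06}, and its exact phase transition (PT) for Gaussian systems was found in \cite{DonPol,S09,S13up}. This paper concerns the variant which has been told part of the answer.

Let $\tilde x\in\R^n$ have support $K$, with $|K|=k$, and let $Z$ be the complement of $K$. Take an infinite sequence of independent standard Gaussian rows in $\R^n$ and let $A=A^{(m)}$ consist of the first $m$, as in \cite{MSW}. Given a set $\kappa\subset\{1,\dots,n\}$ of \emph{hints}, one solves
\begin{eqnarray}
\min & & \sum_{i\notin\kappa}|x_i|\nonumber\\
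\mbox{subject to} & & Ax=A\tilde x.\label{eq:prog}
\end{eqnarray}
For $\kappa=\emptyset$ this is the standard $\ell_1$. In the terminology of Stojnic \cite{S16}, it is the \emph{partial} $\ell_1$ if $\kappa=\Pi\subset K$, and the \emph{hidden partial} $\ell_1$ if $\kappa$ also contains wrong locations. Let $M(\kappa)$ be the least $m$ for which $\tilde x$ is the unique solution of (\ref{eq:prog}), and put $M=M(\emptyset)$. Recovery succeeds exactly when $m\ge M(\kappa)$, so the hints save $M-M(\kappa)$ equations.

Program (\ref{eq:prog}) goes back to Vaswani and Lu \cite{VL}. Deterministic recovery conditions appear in \cite{VL,FMSY,BSV,ZLYG}. Its PT was determined in \cite{S13}; see \cite{KXAH} for general weights. The large deviations on both sides of the PT were determined in \cite{S16}. Conic integral geometry \cite{ALMT,GNP} describes the transition window, whose width has order $\sqrt n$ when $k$ is proportional to $n$. These sharp results describe the law of $M(\kappa)$ for a single fixed $\kappa$. They do not give the joint law for different $\kappa$, and the effect of a few hints is far smaller than the window.

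The introduction of \cite{S16} remarks that it matters which part of the support is supplied, and that the relevant parts are hard to identify. Yet all fixed $\Pi\subset K$ of a given size have the same law of $M(\Pi)$, so the remark can only be tested on a common matrix. This leads to our question.
\begin{quote}
\emph{On a given system, how many equations does each hint save? Which hints are the best, and can a correct hint cost equations?}
\end{quote}
The last possibility is real because a correct hint does not relax the conditions on a dual certificate. It replaces the condition ``equal to $\pm1$ at $i$'' by ``equal to $0$ at $i$''.

To state the answer, let $g$ be standard normal and define $\nu>0$ and $\psi$ by
\begin{equation}\label{eq:nu}
k\nu=(n-k)\E(|g|-\nu)_+,\qquad \psi(x)=x^2-(|x|-\nu)_+^2 .
\end{equation}
This is the parameter $\nu$ of \cite{S16} at the PT of the standard $\ell_1$. We attach to the locations independent standard normals $\xi_i$, coupled with the matrix, and show that the saving is governed by the \textbf{value of the hints}
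\begin{equation}\label{eq:V}
\boxed{\;V(\kappa)=\sum_{i\in\kappa\cap K}(\nu^2+2\nu\xi_i)-\sum_{i\in\kappa\setminus K}\psi(\xi_i).\;}
\end{equation}
The approximation holds simultaneously for all sets of up to a small constant times $k$ correct hints (Theorem \ref{thm:add}). For short lists it is accurate enough to identify the integer $M-M(\kappa)$ (Theorem \ref{thm:law}). It has three main consequences.
\begin{itemize}
\item The best and the worst $s$ correct hints save about $s\big(\nu^2\pm2\nu\sqrt{2\log(k/s)}\big)$ equations. The PT curve of \cite{S13,S16} lies strictly between those of the best and the worst hints (Theorem \ref{thm:best}).
\item For $k=o(n)$, the worst set of correct hints costs about $4k\P(g>\nu/2)$ equations when this number is large. When it tends to zero, no set of correct hints costs anything. The change occurs at $k\asymp n^{1/5}(\log n)^{1/10}$ (Theorem \ref{thm:harm}).
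\item For $k$ proportional to $n$ and $\log n\ll s\ll n$, a fixed set of $s$ correct hints hurts with probability $e^{-(1+o(1))s\nu^2/8}$ (Theorem \ref{thm:ldp}).
\end{itemize}
We know of no earlier result on the law of the difference $M-M(\kappa)$. The proofs rely on Gordon's comparison \cite{Gor}, on its converse under convexity \cite{S13up,TOH}, and on its use for finding the norm of an optimizer, as in \cite{TOH}. We also use the interpolation along circular arcs of Maurey and Pisier \cite{Pis}.

Section \ref{sec:value} derives (\ref{eq:V}). Sections \ref{sec:best}, \ref{sec:harm} and \ref{sec:ldp} treat the three consequences in turn.

\section{Partial $\ell_1$ -- the value of a hint}\label{sec:value}

Throughout the paper we fix $\rho>0$, take $n$ large, and assume
\[
n^\rho\le k\le(1-\rho)n .
\]
Positive constants $c,C$ and implied constants depend only on $\rho$. For vectors, $|\cdot|$ is the Euclidean norm. ``With high probability'' means with probability tending to one. By changing signs of columns we may assume that $\tilde x$ is positive on $K$. Set
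\begin{equation}\label{eq:mw}
m_w=k+(n-k)\P(|g|>\nu)=k(1+\nu^2)+(n-k)\E(|g|-\nu)_+^2 .
\end{equation}
The two expressions agree by (\ref{eq:nu}) and integration by parts. The Mills ratio bound $\E(|g|-\nu)_+^2\le\frac2\nu\E(|g|-\nu)_+$ and the assumption on $k$ give
\begin{equation}\label{eq:sizes}
c\le\nu^2\le C\log k,\qquad k(1+\nu^2)\le m_w\le k(3+\nu^2),\qquad m_w\le(1-c)n .
\end{equation}
By the usual null space condition, (\ref{eq:prog}) fails exactly when some nonzero $w\in\ker A$ satisfies $\sum_{i\in K\setminus\kappa}w_i\ge\|w_{Z\setminus\kappa}\|_1$. We first recall two known results.

\begin{theorem}[\cite{S13}; see also \cite{S16}]\label{thm:pt}
Let $k/n\to\beta\in(0,1)$, and let $\Pi\subset K$ be deterministic with $|\Pi|/k\to\eta\in[0,1)$. Then $M(\Pi)/n$ converges in probability to
\[
\alpha_w(\beta,\eta)=\min_{t\ge0}\big\{\beta+(1-\eta)\beta t^2+(1-\beta)\E(|g|-t)_+^2\big\}.
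\]
\end{theorem}
\begin{proof}
The equation for the PT in the cited papers is the stationarity condition of this minimum.
\end{proof}

\begin{theorem}[\cite{Gor,TOH}]\label{thm:gordon}
Let $B\in\R^{m\times p}$, $\mathbf g\in\R^p$ and $\mathbf h\in\R^m$ have independent standard normal entries. Call $w\in\R^p$ \emph{admissible} if $|\mathbf h||w|\le\ip{\mathbf g}{w}$. If $\cS\subset\R^p$ is a countable union of compact sets, then
\[
\P(\cS\cap\ker B\ne\emptyset)\le2\P(\cS\mbox{ has an admissible point}).
\]
If $\cS$ is compact and convex, then $\P(\cS\cap\ker B=\emptyset)\le2\P(\cS\mbox{ has no admissible point})$.
\end{theorem}
\begin{proof}
For compact $\cS$ put $\Phi=\min_{\cS}|Bw|$ and $\Phi'=\min_{\cS}(|\mathbf h||w|-\ip{\mathbf g}{w})_+$. Inequalities (16) and (21) of \cite{TOH} give $\P(\Phi<t)\le2\P(\Phi'\le t)$ and, for convex $\cS$, $\P(\Phi>t)\le2\P(\Phi'\ge t)$. Let $t\downarrow0$. The first claim passes to increasing unions.
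\end{proof}

\subsection{Near-optimal null vectors}\label{sec:near}

Let $0<\epsilon\le c$. Let $B=[B_1\ B_2]$ be a standard Gaussian matrix with $m\in[m_w/2,2m_w]$ rows. Its blocks have $d$ and $d'$ columns, where $|d-k|\le\epsilon k$ and $|d'-(n-k)|\le\epsilon k$. We split vectors accordingly and fix a unit vector $u\in\R^d$. With $\mathbf g,\mathbf h$ as in Theorem \ref{thm:gordon} and $|t|\le1/2$, put
\[
z_1^t=\mathbf g_1+(1-t)\nu\sqrt k\,u,\qquad (z_2)_i=\mathrm{sign}(\mathbf g_{2,i})(|\mathbf g_{2,i}|-\nu)_+,\qquad z^t=(z_1^t,z_2),\qquad z=z^0 .
\]
Since $\|\mathbf g_2-z_2\|_\infty\le\nu$, every $w$ satisfies
\begin{equation}\label{eq:key}
\ip{\mathbf g}{w}\le\ip zw+\nu\big(\|w_2\|_1-\sqrt k\ip u{w_1}\big).
\end{equation}
For $j\ge1$ we have $d'\E(|g|-\nu)_+^j\le d'\P(|g|>\nu)\E|g|^j\le Ck\nu^2\E|g|^j$. By Bernstein's inequality, outside an event of probability $Ce^{-c\epsilon^2k}$, the quantities $|\mathbf h|^2$, $|\mathbf g_1|^2$ and $\|z_2\|_1$ equal $m$, $k$ and $k\nu$ up to factors $1+O(\epsilon)$. Outside the same event, $|\ip u{\mathbf g_1}|\le\epsilon\sqrt k$ and $|z_2|^2=m_w-k(1+\nu^2)+O(\epsilon m_w)$. Using $\ip{\mathbf g_2}{z_2}=|z_2|^2+\nu\|z_2\|_1$, we then get
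\begin{equation}\label{eq:test}
\begin{gathered}
\ip{\mathbf g}{z^t}=m_w(1+O(\epsilon)),\qquad |z^t|^2=m_w(1+O(\epsilon))-(2t-t^2)k\nu^2,\\
\sqrt k\ip u{z_1^t}/\|z_2\|_1=1-t+O(\epsilon).
\end{gathered}
\end{equation}
Write $\cS_a=\{w:|w|\le1,\ \|w_2\|_1\le1,\ \sqrt k\ip u{w_1}\ge a\}$, a compact convex set.

We first locate $M$. Take $B=[A_K\ A_Z]$ and $u=\1_K/\sqrt k$. If $m\ge(1+C\epsilon)m_w$, then $|\mathbf h|>|z|$, and by (\ref{eq:key}) no unit $w$ with $\sqrt k\ip u{w_1}\ge\|w_2\|_1$ is admissible. If $t=-C'\epsilon$ with $C'$ large, then $z^t/\|z_2\|_1\in\cS_1$. This point is admissible when $m\le(1-C\epsilon)m_w$ with $C$ large. Theorem \ref{thm:gordon} gives
\begin{equation}\label{eq:locM}
\P(|M-m_w|>C\epsilon m_w)\le Ce^{-c\epsilon^2k}.
\end{equation}
In particular, with high probability $M$ belongs to
\[
J=\{m:|m-m_w|\le\sqrt k\log^3k\}.
\]

Now return to general $B$ and $u$, and assume $|m-m_w|\le\epsilon k$. Then $B_1$ is almost surely injective. Define
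\begin{equation}\label{eq:f}
\begin{gathered}
D=\{\sqrt k\,w_1:Bw=0,\ \|w_2\|_1\le1\},\\
f(v)=\max_{y\in D}\ip vy=\sqrt k\min\{\|B_2^T\lambda\|_\infty:B_1^T\lambda=v\},
\end{gathered}
\end{equation}
where the last equality is linear programming duality. The law of the seminorm $f$ is rotation invariant. Hence $f$ is almost surely differentiable at any given nonzero point. For $t=C'\epsilon$, (\ref{eq:test}) shows that $z^t/\|z_2\|_1$ is an admissible point of $\cS_{1-C_1\epsilon}$, for some $C_1\ge1$. Thus $f(u)\ge1-C_1\epsilon$ outside probability $Ce^{-c\epsilon^2k}$.

Let $D_0=\{y\in D:\ip uy\ge1-2C_1\epsilon\}$, and write $y_\perp=y-\ip uyu$. Consider any admissible $w$ with $\|w_2\|_1\le1$ and $p:=\sqrt k\ip u{w_1}\ge1-2C_1\epsilon$. Put $r=\sqrt k|w|\ge1/2$ and $\sigma=\nu\sqrt{k/m_w}\in[c,1]$, and let $\vartheta$ be the angle between $w$ and $z$. Multiplying (\ref{eq:key}) by $\sqrt{k/m_w}$ gives
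\[
r(1-\cos\vartheta)+\sigma(p-1)\le C\epsilon r .
\]
So $\vartheta=O(\sqrt\epsilon)$. Comparing $w/|w|$ with $z/|z|$ yields $p/r=\sigma+O(\sqrt\epsilon)$ and $\sqrt k|(w_1)_\perp|/r=\sigma/\nu+O(\sqrt\epsilon)$. Then $r\le Cp$, and the same display gives $p=1+O(\epsilon)$. Apply Theorem \ref{thm:gordon} to the set of $w$ which meet the two constraints and violate these conclusions. Outside probability $Ce^{-c\epsilon^2k}$ we obtain
\[
\ip uy=1+O(\epsilon),\qquad |y_\perp|=1/\nu+O(\sqrt\epsilon)\qquad\mbox{for all }y\in D_0 .
\]
Thus $|y|^2$ is constant up to $O(\sqrt\epsilon)$ on the convex set $D_0$. By the parallelogram law, $\mathrm{diam}\,D_0=O(\epsilon^{1/4})$.

Finally, let $y$ and $y'$ be maximizers in (\ref{eq:f}) for $u$ and $u'$, where $|u-u'|\le\epsilon$. Suppose $y'\notin D_0$. Then some $y''\in[y,y']$ has $\ip u{y''}=1-2C_1\epsilon$, and $\ip{u'}{y''}\ge\ip{u'}y$. Hence
\[
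C_1\epsilon\le\ip u{y-y''}\le\ip{u-u'}{y-y''}\le\epsilon\,\mathrm{diam}\,D_0,
\]
which is impossible for small $\epsilon$. Maximizers are the subgradients of $f$, so we have proved the following.

\begin{lemma}\label{lem:near}
Let $|m-m_w|\le\epsilon k$ and $\gamma=C\epsilon^{1/4}$. Let $\cG$ be the event that $y=\nabla f(u)$ exists, that $|f(u)-1|\le\gamma$ and $\big||y_\perp|-1/\nu\big|\le\gamma$, and that every subgradient of $f$ at every unit $u'$ with $|u'-u|\le\epsilon$ is within $\gamma$ of $y$. Then $\P(\cG^c)\le Ce^{-c\epsilon^2k}$.
\end{lemma}

\subsection{Handling the second order term}\label{sec:second}

One hint turns $u$ by an angle $\varphi\asymp k^{-1/2}$ and changes $f$ by about $1/k$. Terms of order $\varphi^2$ therefore matter. We now show that, on the sphere, rotation invariance forces them to cancel. For a fixed unit $u'$ at angle $\varphi\in(0,\epsilon]$ from $u$, set
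\[
R(u')=f(u')-f(u)-\ip{y_\perp}{u'} .
\]
Write $u'=u_\varphi$, where $u_\theta=u\cos\theta+b\sin\theta$ and $b\perp u$. The law of $(\1_\cG,R)$ does not depend on the unit vector $b$, so we may take $b$ uniform and independent of $f$.

On $\cG$, the function $b\mapsto R$ is $\gamma\varphi$-Lipschitz, by the subgradient inequality. Put $\Delta=\E_bR$. Concentration on the sphere \cite{Led} gives, on $\cG$ and for all real $t$,
\begin{equation}\label{eq:levy}
\log\E_be^{t(R-\Delta)}\le C\gamma^2t^2\varphi^2/k .
\end{equation}
To control $\Delta$, we bound the exponential moments of $f(u')-f(u)$ from both sides. Let $\Lambda$ be the logarithmic moment generating function of one coordinate of a uniform point on the sphere of $u^\perp$. It is even and convex, and $0\le\Lambda(r)\le Cr^2/k$. Hence $0\le\Lambda'(r)\le\Lambda(2r)/r\le Cr/k$ for $r>0$.

For the upper bound, write $f(u')-f(u)=\int_0^\varphi\ip{\nabla f(u_\theta)}{\dot u_\theta}\,d\theta$. On $\cG$, the component of $\nabla f(u_\theta)$ orthogonal to $u_\theta$ has length at most $1/\nu+4\gamma$. Apply Jensen's inequality to the integral, and for each $\theta$ replace $\1_\cG$ by the indicator of this length bound. Given $b$, the direction of that component is uniform and independent of its length. Therefore
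\begin{equation}\label{eq:up}
\E\,\1_\cG e^{t(f(u')-f(u))}\le e^{\Lambda(r_+)},\qquad r_+=|t|\varphi(1/\nu+4\gamma).
\end{equation}

For the lower bound, put $X=\ip{y_\perp}{u'}=\ip{y_\perp}b\sin\varphi$, so that $f(u')-f(u)=\Delta+(X+R-\Delta)$. H\"older's inequality gives
\[
\log\E_be^{(1-\gamma)tX}\le(1-\gamma)\log\E_be^{t(X+R-\Delta)}+\gamma\log\E_be^{-(1-\gamma)t(R-\Delta)/\gamma}.
\]
The first logarithm on the right is nonnegative, because $X+R-\Delta$ is centered. By (\ref{eq:levy}), on $\cG$,
\begin{equation}\label{eq:low}
\log\E_be^{t(X+R-\Delta)}\ge\Lambda(r_-)-C\gamma t^2\varphi^2/k,\qquad r_-=(1-\gamma)|t|(1/\nu-\gamma)_+\sin\varphi .
\end{equation}
We have $r_+\le C|t|\varphi$ and $r_+-r_-\le C\gamma|t|\varphi$, so $\Lambda(r_+)-\Lambda(r_-)\le C\gamma t^2\varphi^2/k$. Comparing (\ref{eq:up}) and (\ref{eq:low}) gives
\[
\E\,\1_\cG e^{t\Delta}\le e^{C\gamma t^2\varphi^2/k}.
\]
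By (\ref{eq:levy}) the same holds with $R$ in place of $\Delta$, and Chernoff's bound proves the next lemma.

\begin{lemma}\label{lem:rem}
In the setting of Lemma \ref{lem:near}, for every fixed unit $u'$ at angle $\varphi\in(0,\epsilon]$ from $u$ and every $x>0$,
\[
\P\big(\cG\cap\{|R(u')|>x\}\big)\le2\exp\big(-cx^2k/(\gamma\varphi^2)\big).
\]
\end{lemma}

\subsection{Hints and equations add up}\label{sec:add}

Let $1\le\ell\le c_0k$ be an integer, where $c_0<4^{-40}$ is a sufficiently small constant. Put
\[
q=k/\ell,\qquad \epsilon=q^{-1/3},\qquad H=q^{1/100},\qquad \delta_\ell=\nu^2\ell q^{-1/40}.
\]
Fix a set $W\subset Z$ of at most $\ell$ possible wrong hints, and an integer $m_0$ with $|m_0-m_w|\le\epsilon k/2$. For $m\ge m_0$ and $\kappa\subset K\cup W$, define the \emph{margin}
\begin{equation}\label{eq:Y}
Y_m(\kappa)=-2k\nu^2\log\min\big\{\|A_{Z\setminus W}^T\lambda\|_\infty:\ A_K^T\lambda=\1_{K\setminus\kappa},\ A_{W\cap\kappa}^T\lambda=0,\ \|A_{W\setminus\kappa}^T\lambda\|_\infty\le1\big\}.
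\end{equation}
Since $A_{K\cup W}$ is injective, a small perturbation of $\lambda$ makes the last constraint strict. The dual form of the null space condition therefore reads
\begin{equation}\label{eq:crit}
m\ge M(\kappa)\iff Y_m(\kappa)>0 .
\end{equation}

We represent all these margins, for $m_0\le m\le m_0+\ell$, by one seminorm. Let $B$ have $m_0+\ell$ rows. Index the columns of $B_2$ by $Z\setminus W$ and those of $B_1$ by $K\cup W\cup E$, where $E=\{e_1,\dots,e_\ell\}$ consists of new indices. Using only the columns in $E$, choose an orthonormal basis whose first $m_0+j$ vectors span the orthogonal complement of the columns $e_{j+1},\dots,e_\ell$, for every $j$. In this basis the columns in $K\cup Z$ form a standard Gaussian matrix, which we take as $A^{(m_0+\ell)}$.

Let $u=\1_K/\sqrt k\in\R^d$. Lemmas \ref{lem:near} and \ref{lem:rem} apply, with $\gamma=Cq^{-1/12}$. Set
\[
T=-2k\nu^2\log f(u),\qquad G(v)=-2k\nu^2\log\frac{f(u+v/\sqrt k)}{f(u)} .
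\]
Write $\Pi=\kappa\cap K$ and $v'=v_{W\cup E}$. By (\ref{eq:f}),
\begin{equation}\label{eq:YG}
Y_{m_0+j}(\kappa)=T+\max\big\{G(v):\ v_K=-\1_\Pi,\ v_{W\cap\kappa}=0,\ \|v_{W\setminus\kappa}\|_\infty\le1,\ v_{e_i}=0\ (i>j)\big\}.
\end{equation}

Next we construct the Gaussian variables. The direction of $y_\perp$ is uniform in $u^\perp$ and independent of $f(u)$; if $y_\perp=0$, choose the direction at random. Multiply it by an independent $\chi_{d-1}$ variable and add an independent standard normal multiple of $u$. The result is a standard Gaussian vector $\xi\in\R^d$, independent of $T$. There are at most $(eq)^\ell$ sets $\Pi$ with $|\Pi|\le\ell$. So outside probability $Ce^{-\ell H}$, the event $\cG$ holds and
\begin{equation}\label{eq:xi}
\nu\sqrt k\,y_\perp=(1+O(\nu\gamma))\xi_\perp,\qquad \ip\xi u^2+\max_{|\Pi|\le\ell}\sum_{i\in\Pi\cup W\cup E}\xi_i^2\le C\ell H .
\end{equation}

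Consider all $v$ with $v_K=-\1_\Pi$, $|\Pi|\le\ell$, and $|v'|^2\le C_2\ell H$, where $C_2$ is a large constant. Write $u+v/\sqrt k=ru'$ with $|u'|=1$. Then
\begin{equation}\label{eq:exact}
r^2=1+\frac{|v'|^2-|\Pi|}k,\qquad f(u+v/\sqrt k)=rf(u)+\frac{\ip{y_\perp}v}{\sqrt k}+rR(u').
\end{equation}
The angle between $u$ and $u'$ is at most $C\sqrt{H/q}\le\epsilon$. Take a net of mesh $\sqrt k\,q^{-2}$ for $v'$. Together with the choices of $\Pi$ it has at most $e^{C\ell\log q}$ points. On $\cG$, the function $R$ is $C$-Lipschitz in $u'$ in this range, so passing to the net costs $O(q^{-2})$. Lemma \ref{lem:rem} and a union bound give, outside probability $Ce^{-\ell H}$,
\[
|R(u')|\le C\sqrt\gamma\,H/q\qquad\mbox{for all these }v .
\]
By (\ref{eq:xi}), $|\ip\xi v|\le C\ell H$ and $|\ip{\xi-\xi_\perp}v|\le C\ell\sqrt{H/q}$. Substitute in (\ref{eq:exact}), use $f(u)=1+O(\gamma)$, and expand the square root and the logarithm, whose arguments are $1+O(H/q)$. This gives
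\begin{equation}\label{eq:quad}
G(v)=\sum_{i\in\Pi}(\nu^2+2\nu\xi_i)-\sum_{i\in W\cup E}(\nu^2v_i^2+2\nu\xi_iv_i)+O(\nu^2\sqrt\gamma\,\ell H).
\end{equation}
The error is at most $\delta_\ell$, because $\frac1{24}-\frac1{100}>\frac1{40}$ and $c_0$ is small.

It remains to maximize. The maximum of $-\nu^2v_i^2-2\nu\xi_iv_i$ is $\xi_i^2$ over $\R$ and $\psi(\xi_i)$ over $[-1,1]$. Let $v^*$ maximize the quadratic in (\ref{eq:quad}) over the feasible set of (\ref{eq:YG}). By (\ref{eq:xi}), all feasible $v$ with $|v-v^*|^2\le\ell$ are in the range considered above, if $C_2$ is large. At $|v-v^*|^2=\ell$ the quadratic has dropped by at least $\nu^2\ell>2\delta_\ell$, so $G(v)<G(v^*)$. The superlevel sets of $G$ are convex, so its maximum is attained inside this ball. The two maxima therefore differ by at most $\delta_\ell$.

\begin{theorem}[Additivity]\label{thm:add}
Let $1\le\ell\le c_0k$, let $W\subset Z$ be deterministic with $|W|\le\ell$, and let $|m_0-m_w|\le\frac12\ell^{1/3}k^{2/3}$. The rows of $A$ can be coupled with independent variables $T$, $(\xi_i)_{i\in K\cup W}$, $\zeta_1,\dots,\zeta_\ell$, all but $T$ standard normal, as follows. With probability at least $1-C\exp(-\ell(k/\ell)^{1/100})$,
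\begin{equation}\label{eq:add}
\Big|Y_{m_0+j}(\kappa)-\Big(T+\sum_{i\in W}\psi(\xi_i)+\sum_{i\le j}\zeta_i^2+V(\kappa)\Big)\Big|\le\delta_\ell=\nu^2\ell(\ell/k)^{1/40}
\end{equation}
for all $0\le j\le\ell$ and all $\kappa\subset K\cup W$ with $|\kappa\cap K|\le\ell$. The variable $T$ has a density $\pi$ with $\sup\pi\le C/\sqrt k$ and $\sup|\pi'|\le C/k$.
\end{theorem}
\begin{proof}
Estimate (\ref{eq:add}) was just derived, with $\zeta_i=\xi_{e_i}$. For the density, let $\lambda_0$ be the shortest solution of $B_1^T\lambda=u$. Then $|\lambda_0|^{-2}=1/(u^T(B_1^TB_1)^{-1}u)$ has the $\chi^2_p$ law, with $p=m_0+\ell-d+1\in[ck,Ck\nu^2]$. By (\ref{eq:f}), $f(u)=\sqrt k|\lambda_0|\tau$, where $\tau$ is the minimum of $\|B_2^T\lambda\|_\infty$ over $\lambda_0/|\lambda_0|+\ker B_1^T$. Rotation invariance of $B_2$ makes $\tau$ independent of $B_1$, and $\tau>0$ because $p\le d'$. So $T$ is $k\nu^2\log\chi_p^2$ plus an independent variable. The density of $\log\chi_p^2$ is $O(\sqrt p)$ and its derivative is $O(p)$.
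\end{proof}

The exceptional probability is always at most $C\exp(-k^{1/100})$, so union bounds over polynomially many pairs $(m_0,\ell)$ are harmless. Each pair has its own Gaussian variables. We place them on one probability space by making them conditionally independent given the rows.

The construction also says which hints are the good ones. For $W=\emptyset$, let $w$ maximize $\sum_{i\in K}w_i$ subject to $A^{(m_0)}w=0$ and $\|w_Z\|_1\le1$. Then $y_K=\sqrt k\,w_K$, so the values of the correct hints are ordered as the coordinates $w_i$.

\subsection{From margins to numbers of equations}\label{sec:count}

For long lists of hints the conversion is a law of large numbers. Let $W=\emptyset$ and let $\ell$ be even, with $k^{1/200}\le\ell\le c_0k$. Apply Theorem \ref{thm:add} to every $m_0\in J-\ell/2$. With high probability, (\ref{eq:add}) and $\max_j|\sum_{i\le j}\zeta_i^2-j|\le\ell^{2/3}$ hold for all of them. Select $m_0=M-\ell/2$. Since $Y_{M-1}(\emptyset)\le0<Y_M(\emptyset)$, we get
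\begin{equation}\label{eq:long}
Y_{M+j}(\Pi)=V(\Pi)+j+O(\delta_\ell+\ell^{2/3})\qquad(|j|\le\ell/2,\ \Pi\subset K,\ |\Pi|\le\ell).
\end{equation}
The vector $\xi$ in (\ref{eq:long}) is selected from at most $n$ standard Gaussian vectors. With high probability it therefore has any prescribed property that a standard Gaussian vector has with probability $1-o(1/n)$.

For short lists the individual increments $\zeta_i^2$ matter. Let $\cP$ be the stationary renewal process on $\R$ with gaps distributed as $g^2$. Explicitly, the gap containing the origin is $(-\Omega,x-\Omega]$, where $(x,\Omega)$ has the law $\P(g^2\in dx)\,d\Omega$ on $0<\Omega\le x$. The other gaps are independent copies of $g^2$. In particular, $\Omega$ has density $\P(g^2>\cdot)$ on $(0,\infty)$. Put
\[
N(x)=\#(\cP\cap[0,x))\quad(x\ge0),\qquad N(x)=-\#(\cP\cap[x,0))\quad(x<0).
\]
Let $\mathbb Q$ be the law of $(\xi,\cP)$ when $\xi$ is standard Gaussian and independent of $\cP$.

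Let $|W|\le k^{1/200}$, $j_0=\lceil k^{1/150}\rceil$, $\ell=2j_0$ and $\delta=k^{-1/60}$. By (\ref{eq:sizes}), $\delta_\ell\le\delta$. For each $m\in J$ apply Theorem \ref{thm:add} with $m_0=m-j_0$. Call the density of $T$ now $\pi_m$, and set
\[
P_j=T+\sum_{i\in W}\psi(\xi_i)+\sum_{i\le j}\zeta_i^2,\qquad \mathcal E_m=\{P_{j_0-1}\le0<P_{j_0}\}.
\]
Let $\mathcal R_m$ be the event that (\ref{eq:add}) holds and all $|P_j|>\delta$. The bound on $\pi_m$ gives $\sum_{m\in J}\P(\mathcal R_m^c)\le C\ell\delta\log^3k+o(1)=o(1)$. On $\mathcal R_m$, the events $\mathcal E_m$ and $\{M=m\}$ coincide.

On $\mathcal E_m$, form $\cP$ by extending $\{-P_j\}$ in both directions with independent gaps. Change variables from $T$ to $\Omega=P_{j_0}$. The law of $(\xi,\cP)$ restricted to $\mathcal E_m$ then has density
\[
\pi_m\Big(\Omega-\sum_{i\in W}\psi(\xi_i)-\sum_{i\le j_0}\zeta_i^2\Big)
\]
with respect to $\mathbb Q$. Under $\mathbb Q$ the argument has mean absolute value $O(\ell)$. By the bound on $\pi_m'$, this restricted law is within $C\ell/k$ of $\pi_m(0)\mathbb Q$ in total variation. These errors sum to $o(1)$ over $J$.

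Now add, over $m\in J$, the joint laws of the rows and $(\xi,\cP)$ restricted to $\mathcal R_m\cap\mathcal E_m$. The events $\{M=m\}$ are disjoint, so the first marginal of the sum is dominated by the law of the rows. Its mass is $1-o(1)$. The second marginal is within $o(1)$ of a multiple of $\mathbb Q$, and the multiple must be $1+o(1)$. After removing mass $o(1)$, the sum can therefore be completed to a coupling of the two laws.

\begin{theorem}[The number of equations saved]\label{thm:law}
Let $W\subset Z$ be deterministic with $|W|\le k^{1/200}$. The rows of $A$ can be coupled with $(\xi,\cP)\sim\mathbb Q$ so that, with high probability, for all $\kappa\subset K\cup W$ with $|\kappa|\le k^{1/200}$,
\[
N\big(V(\kappa)-k^{-1/60}\big)\le M-M(\kappa)\le N\big(V(\kappa)+k^{-1/60}\big).
\]
\end{theorem}
\begin{proof}
Use the coupling above. With high probability, $|V(\kappa)|\le Ck^{1/200}\log k=o(j_0)$ for all these $\kappa$, while $-P_0$ and $P_\ell$ exceed $j_0/2$. For $|x|<j_0/2$ we then have $N(x)=j_0-\min\{j:P_j+x>0\}$. The claim follows from (\ref{eq:crit}), (\ref{eq:add}) and $M=m_0+j_0$.
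\end{proof}

For example, let $k/n\to\beta\in(0,1)$, so that $\nu$ converges. One fixed correct hint saves $N(\nu^2+2\nu g)$ equations in the limit, and
\[
\P\big(M(\{i\})>M\big)\longrightarrow\int_0^\infty\P(g^2>x)\,\P\Big(g>\frac\nu2+\frac x{2\nu}\Big)dx>0 .
\]
At $\alpha_w(\beta,0)=1/2$ one has $\beta\approx0.193$ and $\nu\approx0.88$, and the integral is about $0.16$. So a correct hint then increases the number of equations needed about one time in six.

\section{Partial $\ell_1$ -- phase transitions of the best and the worst hints}\label{sec:best}

We now let the set of $s$ correct hints depend on the matrix. Put
\[
b_s=2\nu\sqrt{2\log(k/s)} .
\]
The sum of the $s$ largest of $k$ independent standard normals is a $\sqrt s$-Lipschitz function of them. Its mean is at most $s\sqrt{2\log(ek/s)}$, and is asymptotic to this as $k/s\to\infty$. Hence the maximum and the minimum of $V(\Pi)$ over $|\Pi|=s$ are $s(\nu^2\pm(1+o(1))b_s)$ with high probability. If $s>k^{1/200}$, the probability is $1-o(1/n)$.

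Suppose that $s\nu^{100}=o(k)$. If $s\le k^{1/200}$, apply Theorem \ref{thm:law} and the law of large numbers $N(x)/x\to1$ as $|x|\to\infty$. Otherwise apply (\ref{eq:long}) with $\ell=4\lceil s(\nu^2+b_s)\rceil$. Then $|V(\Pi)|\le\ell/3$ for all $\Pi$ of size $s$. Also $\nu\le(k/s)^{1/100}$ gives $\delta_\ell/\ell=\nu^2(\ell/k)^{1/40}\to0$. In both cases, with high probability,
\begin{equation}\label{eq:unif}
M-M(\Pi)=V(\Pi)+o\big(s(\nu^2+b_s)\big)\qquad\mbox{uniformly over }|\Pi|=s .
\end{equation}
If $k/n\to\beta\in(0,1)$ and $s=\lfloor\eta k\rfloor$ with a small fixed $\eta$, the second argument still applies. Its relative error tends to zero with $\eta$, uniformly for $\beta$ in compact subsets of $(0,1)$.

An arbitrary $\eta\in(0,1)$ reduces to this case. Fix a small $\eta'>0$ and a deterministic $\Pi_0\subset K$ of size $\lfloor(\eta-\eta')k\rfloor$. As in \cite{BSV}, project the equations onto the orthogonal complement of the columns in $\Pi_0$. This gives a standard Gaussian problem in which $m$, $n$ and $k$ are each reduced by $|\Pi_0|$. In the original units its threshold is $\alpha_w(\beta,\eta-\eta')$. This equals $\alpha_w(\beta,\eta)+O(\eta')$, since $\alpha_w$ is concave in $\eta$. The best and the worst choices of the remaining $\eta'k+O(1)$ hints move the threshold down and up by a constant times $\eta'\sqrt{\log(1/\eta')}$. For small $\eta'$ this exceeds the $O(\eta')$ term.

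\begin{theorem}[Best and worst correct hints]\label{thm:best}
In what follows $\Pi$ ranges over subsets of $K$.
\begin{enumerate}
\item If $s\ge1$ and $s\nu^{100}=o(k)$, then, up to errors which are $o(s(\nu^2+b_s))$ in probability,
\[
\max_{|\Pi|=s}\big(M-M(\Pi)\big)=s(\nu^2+b_s),\qquad \min_{|\Pi|=s}\big(M-M(\Pi)\big)=s(\nu^2-b_s).
\]
\item Let $k/n\to\beta\in(0,1)$. With high probability, the minimum and the maximum of $M(\Pi)/n$ over $|\Pi|=\lfloor\eta k\rfloor$ are
\[
\alpha_w(\beta,0)\mp(2\nu\beta+o_\eta(1))\,\eta\sqrt{2\log(1/\eta)},
\]
where $o_\eta(1)$ is bounded by a deterministic quantity which tends to zero with $\eta$.
\item Let $k/n\to\beta\in(0,1)$ and $\eta\in(0,1)$. There is $c(\beta,\eta)>0$ with the following property. If $m/n\to\alpha$ and $|\alpha-\alpha_w(\beta,\eta)|<c(\beta,\eta)$, then with high probability (\ref{eq:prog}) succeeds for some $\Pi$ of size $\lfloor\eta k\rfloor$ and fails for another.
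\end{enumerate}
\end{theorem}
\begin{proof}
Parts 1 and 2 combine (\ref{eq:unif}) with the extremes of $V$ and with Theorem \ref{thm:pt}. Part 3 is the reduction in the preceding paragraph.
\end{proof}

Hints fixed in advance lower the threshold at the finite rate $\beta\nu^2$ per unit of $\eta$ at $\eta=0$. The best and the worst hints move it with infinite slope, and to first order by equal amounts in opposite directions.

\section{Partial $\ell_1$ -- emergence of harmful hints}\label{sec:harm}

In this section $k/n\to0$, so $\nu\to\infty$. We study the largest damage that correct information can do, and the expected number of hints with negative value:
\[
L=\max_{\Pi\subset K}M(\Pi)-M\ge0,\qquad \mu=k\P(g>\nu/2).
\]
The maximum runs over all $2^k$ subsets. From (\ref{eq:nu}), $e^{-\nu^2/2}\sim\sqrt{\pi/2}\,\nu^3k/n$ and $\nu^2\sim2\log(n/k)$. Hence
\begin{equation}\label{eq:mu}
\mu\sim\frac{2^{1/4}}{\pi^{3/8}}\cdot\frac{k^{5/4}}{n^{1/4}(\log(n/k))^{1/8}} .
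\end{equation}
By the Mills ratio,
\begin{equation}\label{eq:tail}
\P(-\nu^2-2\nu g>x)\le C\frac\mu ke^{-x/4}\quad(x\ge-1),\qquad \P(-\nu^2-2\nu g>x)\sim\frac\mu ke^{-x/4}\quad(x\mbox{ fixed}).
\end{equation}
Put $U_a=\sum_{i\in K}(a-\nu^2-2\nu\xi_i)_+$ and $s_0=\max(k^{1/200},C_0\mu)$, where $C_0\ge10$ is a large constant.

\subsection{Large sets of hints}

We claim that, with high probability, $M(\Pi)\le M$ whenever $s=|\Pi|\ge s_0$.

First let $s_0\le s\le c_0k$. Apply Theorem \ref{thm:add} with $\ell=s$, $j=0$ and each $m_0\in J$. By (\ref{eq:tail}), $\E e^{U_1/8}\le e^{C\mu}$, so $U_1\le s_0/2$ outside probability $e^{-cs_0}$. Then
\[
V(\Pi)\ge s-U_1\ge s/2 ,
\]
which exceeds $2\delta_s$ if $s/k<(4\nu^2)^{-40}$. For larger $s$, the sum of the $s$ largest $-\xi_i$ is at most $Cs\sqrt{\log\nu}$ outside probability $e^{-s}$. Then $V(\Pi)\ge\nu^2s/2>2\delta_s$. Take a union bound over $m_0$ and $s$, and select $m_0=M$. We obtain $Y_M(\Pi)>Y_M(\emptyset)>0$ for all these $\Pi$.

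For $s>c_0k$, apply Theorem \ref{thm:gordon} with $m=\min J$. Let $\cS$ consist of the unit vectors $w$ with $\sum_{i\in K\setminus\Pi}w_i\ge\|w_Z\|_1$ for some such $\Pi$. As in (\ref{eq:key}), each $w\in\cS$ satisfies
\[
\ip{\mathbf g}w\le|\mathbf g_K|+|z_2|+\nu\sqrt{(1-c_0)k}.
\]
We have $\E|\mathbf g_K|^2=k$ and $\E|z_2|^2\le2k$, while $|\mathbf h|/(\nu\sqrt k)\to1$ in probability. So with high probability $\cS$ has no admissible point. Thus $M(\Pi)\le\min J\le M$ for all these $\Pi$, which proves the claim.

\subsection{Small sets of hints}

The function $V$ is minimized by $\Pi^*=\{i\in K:\xi_i<-\nu/2\}$, and $V(\Pi^*)=-U_0$. The size of $\Pi^*$ is binomial with mean $\mu$, so it is at most $s_0$ with probability $1-o(1/n)$.

If $C_0\mu\le k^{1/200}$, the claim above and Theorem \ref{thm:law} give, with high probability,
\begin{equation}\label{eq:L}
-N(-U_0+k^{-1/60})\le L\le-N(-U_0-k^{-1/60}).
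\end{equation}
When $\mu$ converges, (\ref{eq:tail}) and Poisson approximation show that $U_0$ converges in law to a compound Poisson variable with exponential summands of mean $4$. When $\mu\to\infty$, (\ref{eq:tail}) gives $\E U_0=(4+o(1))\mu$. Bernstein's inequality then gives $|U_0-\E U_0|\le\mu^{2/3}$ outside probability $2e^{-c\mu^{1/3}}$.

If $C_0\mu>k^{1/200}$, the last probability is $o(1/n)$, and we may use (\ref{eq:long}) with $\ell=2\lceil s_0\rceil$. Since $\mu/k\le e^{-\nu^2/8}$, we have $\delta_\ell=o(\mu)$. Also $U_0\le\ell/3$. So $L=U_0+o(\mu)$ with high probability.

\begin{theorem}[When correct hints can hurt]\label{thm:harm}
Let $n^\rho\le k=o(n)$, and let $\mu$ be as in (\ref{eq:mu}).
\begin{enumerate}
\item If $k=o(n^{1/5}(\log n)^{1/10})$, then with high probability $M(\Pi)\le M$ for every $\Pi\subset K$.
\item If $\mu\to\mu_\infty\in(0,\infty)$, then $L$ converges in law to $-N(-U)$. Here $U$ is independent of $\cP$ and is the sum of a Poisson$(\mu_\infty)$ number of independent exponential variables of mean $4$. In particular, $\P(L=0)\to\P(U<\Omega)\in(0,1)$.
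\item If $k/(n^{1/5}(\log n)^{1/10})\to\infty$, then $L/\mu\to4$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{eq:mu}), $\mu\to0$ in part 1 and $\mu\to\infty$ in part 3. Parts 1 and 2 follow from (\ref{eq:L}), because $N$ is almost surely continuous at any point independent of $\cP$. Part 3 follows from (\ref{eq:L}) and $N(x)/x\to1$ if $C_0\mu\le k^{1/200}$, and from the last paragraph otherwise.
\end{proof}

For $n^{1/3+c}\le k=o(n)$, the damage $4\mu$ is much larger than the window $J$. At the deterministic value $m=\lfloor m_w+2\mu\rfloor$, the standard $\ell_1$ then succeeds with high probability, and with high probability some set of correct hints makes (\ref{eq:prog}) fail.

\section{Hidden partial $\ell_1$ -- large deviations}\label{sec:ldp}

We return to hints fixed in advance, allow some of them to be wrong, and ask how often they hurt. Let $k/n\to\beta\in(0,1)$. Let $\kappa$ be deterministic, with $|\kappa|=s$, $\log n\ll s\ll n$ and $|\kappa\cap K|/s\to\eta\in(0,1]$. By (\ref{eq:V}) and the G\"artner--Ellis theorem \cite{DZ}, for each real $x$,
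\begin{equation}\label{eq:cramer}
\frac1s\log\P(V(\kappa)\le xs)\to I(x):=\min_{t\ge0}\big\{tx+\eta\nu^2(2t^2-t)+(1-\eta)\log\E e^{t\psi(g)}\big\}.
\end{equation}
The theorem applies because the moment generating functions are finite and smooth on $\R$. The function $I$ is finite and concave, hence continuous.

Take $W=\kappa\setminus K$. Choose an even $\ell$ with $\ell/s\to\infty$ so slowly that $\delta_\ell=o(s)$ and $\ell=o(s^2)$. Call a probability \emph{negligible} if it is $O(e^{-c\ell})$. This is smaller than $e^{-Cs}$ for every $C$, and in particular is $o(1/n)$. The exceptional probability in Theorem \ref{thm:add} is negligible. By (\ref{eq:locM}), so is the probability that $|M-m_w|>\frac14\ell^{1/3}k^{2/3}$.

\subsection{Upper bound}

If $M(\kappa)>M=m$, then $Y_m(\kappa)\le0<Y_m(\emptyset)$. With $m_0=m$ and $j=0$, (\ref{eq:add}) forces $V(\kappa)\le2\delta_\ell=o(s)$. Summing over $m$ shows that $\P(M(\kappa)>M)$ is at most $n\P(V(\kappa)\le2\delta_\ell)$ plus a negligible term. By (\ref{eq:cramer}) this is at most $e^{sI(0)+o(s)}$.

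\subsection{Lower bound}

Some $m$ in the above range has $\P(M=m)\ge1/(2n)$. Take $m_0=m-\ell/2$. Apart from a negligible probability, $\sum_W\psi(\xi_i)\le\ell/8$, and the sums of the first $\ell/2-1$ and the first $\ell/2$ variables $\zeta_i^2$ are within $\ell/16$ of $\ell/2$. On $\{M=m\}$, (\ref{eq:add}) then places $T$ in $[-3\ell/4,-\ell/4]$. So $T$ lies in this interval with probability at least $1/(4n)$.

Fix $a>0$ and consider the three independent events
\[
\Big\{-\frac{3\ell}4\le T\le-\frac\ell4\Big\},\qquad \Big\{V(\kappa)\le-as,\ \sum_{i\in W}\psi(\xi_i)\le\frac\ell8\Big\},\qquad \Big\{\max_{j\le\ell}\Big|\sum_{i\le j}\zeta_i^2-j\Big|\le\frac{as}8\Big\}.
\]
The second has probability $e^{sI(-a)+o(s)}$. The third has probability $1-o(1)$, by Kolmogorov's inequality. On their intersection take
\[
j=\Big\lceil\frac{as}2-T-\sum_{i\in W}\psi(\xi_i)\Big\rceil\in[0,\ell].
\]
Then (\ref{eq:add}) gives $Y_{m_0+j}(\kappa)<0<Y_{m_0+j}(\emptyset)$, so $M(\kappa)>M$. Hence $\P(M(\kappa)>M)\ge e^{sI(-a)+o(s)}$.

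\begin{theorem}[The exponent of harm]\label{thm:ldp}
Let $k/n\to\beta\in(0,1)$, and let $\nu$ take its limiting value. Let $\kappa$ be deterministic, with $|\kappa|=s$, $s/\log n\to\infty$, $s/n\to0$ and $|\kappa\cap K|/s\to\eta\in(0,1]$. Then
\[
\lim_{n\to\infty}\frac1s\log\P\big(M(\kappa)>M\big)=\min_{t\ge0}\big\{\eta\nu^2(2t^2-t)+(1-\eta)\log\E e^{t\psi(g)}\big\}.
\]
The limit is negative exactly when $\eta\nu^2>(1-\eta)\E\psi(g)$. For the partial $\ell_1$, where $\eta=1$, it equals $-\nu^2/8$.
\end{theorem}
\begin{proof}
Let $a\downarrow0$ in the lower bound and compare with the upper bound. The function being minimized is convex and vanishes at $t=0$, so the sign of its derivative there gives the criterion. For $\eta=1$ the minimum is at $t=1/4$.
\end{proof}

\section{Conclusion}

We compared different sets of hints for the partial $\ell_1$ on a common Gaussian system. Near the phase transition, hints and equations contribute additively to one recovery margin. A correct hint is worth $\nu^2$ equations on average, with standard deviation $2\nu$, and the hints are ranked by the coordinates of an extremal null vector. This determined the effect of the best and the worst hints, the sparsity at which correct information begins to hurt, and the exponent of the probability that a given list hurts.

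Some questions remain open. For a fixed fraction $\eta$ we proved that the best and the worst phase transitions differ from the known one, but we computed them only as $\eta\to0$. Theorem \ref{thm:ldp} likewise requires $s=o(n)$, and our wrong hints come from a set fixed in advance. Finally, the ranking uses the support and the signs of $\tilde x$. It describes what side information can do and does not by itself give a recovery algorithm.

\end{document}
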